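# A Short Proof of Threshold Optimality for a Binary-State System Monitored by a Deteriorating Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the discounted-cost maintenance model of van Oosterom, Maillart, and Kharoufeh, in which a binary-state Markovian system is monitored by a sensor that loses informativeness, in the Blackwell order, as it ages. Their main theorem states that, whenever maintenance is worthwhile, inspections are triggered by a threshold on the out-of-control probability, and sensor replacements, if any, by a threshold on the sensor age. Once the second threshold is passed, the first is nonincreasing in the sensor age. We give a short proof of this theorem under the original assumptions, which allow an arbitrary transition probability matrix. The cost difference between continuing and inspecting is concave in the belief, so only its signs at the two extreme beliefs are needed. Total positivity, stochastic ordering of observations, and induction on value iterates are all avoided.

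**Keywords:** Maintenance optimization; Sensor deterioration; Blackwell order; Concavity; Threshold policy

## 1 Introduction

Operators of safety-critical equipment rely on sensors to decide when an expensive inspection is warranted. Sensors wear out as well, and an inspection is often the natural moment to renew them. The two maintenance decisions are therefore linked: the age of the sensor affects the evidence on which inspections are based, and inspections determine when the sensor can be replaced. Van Oosterom et al. [13] capture this link in a partially observable Markov decision process (POMDP) and show that the optimal policy is described by thresholds. Their conclusion is easy to state, but its proof rests on a lengthy analysis of how Bayesian updates are ordered. We show that this analysis can be omitted.

### 1.1 Problem Description and Contributions

A system moves between an in-control and an out-of-control state according to a Markov chain, and a sensor emits signals that become noisier with its age. In each period, a decision maker may continue operating, inspect the system and restore it if necessary, or do the latter and also replace the sensor. She minimizes the total expected discounted cost.

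Our contribution is a simpler proof of the main theorem for this problem, Theorem 2 of [13], with all of its conclusions and no additional assumptions. The original proof starts from a lower bound on the slope of the optimal value function (Lemma 1 of [13]). That bound is obtained by relabeling the observations to make the observation matrices totally positive, establishing three ordering properties of the belief dynamics, and running separate inductions for positively and negatively correlated chains. It is used to find the optimal action when the system is known to be in control, which in turn is used to find the optimal action when the system is known to be out of control.

We reverse this order. A short argument based on discounting shows directly that a system known to be out of control should be inspected. Concavity then handles the in-control case and all beliefs in between. The slope bound is no longer needed, and it follows afterwards as a corollary. We also replace the induction by which [13] compares sensor ages with the observation that a younger sensor can imitate an older one. The only computation involving Bayes' rule that remains is the mean of the updated belief.

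### 1.2 Related Literature

The tools we use are classical. Concavity of a Bayes risk, viewed as an infimum of affine functions, appears in the sequential analysis of Arrow et al. [1]; for POMDPs, see Åström [2] and Smallwood and Sondik [12]. Ross [11] and Lovejoy [9] use it to obtain convex action regions, and Krishnamurthy [8] reviews this technique. Imitating a less informative experiment by adding noise is the idea underlying the order of Blackwell [4], which White and Harrington [14] and Rieder [10] apply to POMDPs. Convexity alone shows only that the inspection region is an interval, so the task here is to locate that interval.

For this task we borrow two ideas from the proof of Lemma 3 of van Oosterom et al. [13]: comparing the optimal policy with the policy that never maintains, and postponing a sensor replacement by one period. What is new is that both are made to work without the slope bound. Our final step, which concerns the sensor age threshold, is essentially their Lemma 4.

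Threshold results are also available for neighboring models. Grosfeld-Nir [6] treats a binary-state system with an absorbing bad state and observations of constant quality. Genda and Jin [5] study a multi-state system with a deteriorating sensor; we know that work only through its abstract and make no comparison with its proofs. Zhang et al. [15] analyze a two-component system under total positivity assumptions. Avrachenkov et al. [3] obtain thresholds in the elapsed time, under a cost deterioration condition, for systems that are unobserved between restarts. We are not aware of an earlier proof of the theorem considered here other than the one in [13].

Section 2 recalls the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model Formulation

We use the model of [13]. The system is either in control (state 1) or out of control (state 2), and it evolves according to an arbitrary $2\times2$ transition probability matrix $P=[p_{jj'}]$. After each transition, the sensor age increases by one and the sensor reports an element of a finite set $O$. If the new state is $j$ and the new sensor age is $t\in\mathbb N_0=\{0,1,\dots\}$, the report is $k$ with probability $q_{jk}(t)$, independently of the past. Write $Q(t)=[q_{jk}(t)]$.

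**Definition 1 (Blackwell order).** We write $Q\succeq_B\widehat Q$ if $\widehat Q=QX$ for some stochastic matrix $X$.

Sensor deterioration means that $Q(t)\succeq_B Q(t+1)$ for all $t\in\mathbb N_0$. We fix stochastic matrices $X(t)=[x_{kl}(t)]$ with $Q(t+1)=Q(t)X(t)$.

The information state is $(\pi,t)\in\Omega=[0,1]\times\mathbb N_0$, where $\pi$ is the probability of state 2 and $t$ is the sensor age. Costs are discounted by $\beta\in[0,1)$, and there are three actions.

- **$C$ (continue).** The system operates for one period, at cost $c_d>0$ if it is in state 2.
- **$S$ (inspect).** The state is revealed at cost $c_s>0$, and a system in state 2 is restored to state 1 at further cost $c_r\ge0$. The period then proceeds as under $C$ from $(0,t)$.
- **$R$ (inspect and replace the sensor).** In addition to the inspection and restoration under $S$, the sensor is renewed at cost $c_i>0$. The period then proceeds as under $C$ from $(0,0)$.

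Suppose $C$ is taken in $(\pi,t)$. The next state is 2 with probability $\rho=(1-\pi)p_{12}+\pi p_{22}$. Report $k$ has probability $\sigma_k=(1-\rho)q_{1k}(t+1)+\rho q_{2k}(t+1)$ and, if $\sigma_k>0$, leads to the updated belief $\pi'=\rho q_{2k}(t+1)/\sigma_k$. Let $\mathbb E_{\pi,t}$ denote expectation over this report. Summing over $k$ gives

$$\mathbb E_{\pi,t}[\pi']=p_{12}+\pi(p_{22}-p_{12}),\tag{1}$$

whatever the sensor age.

The optimal value function $V^*$ is the unique bounded solution of the optimality equations, which we write as

$$V^*(\pi,t)=\min\{W(\pi,t),\,I(\pi,t)\},\tag{2}$$

where

$$W(\pi,t)=\pi c_d+\beta\,\mathbb E_{\pi,t}[V^*(\pi',t+1)],\tag{3}$$

$$I(\pi,t)=c_s+\pi c_r+\min\{W(0,t),\;c_i+W(0,0)\}.\tag{4}$$

Thus $W$ is the cost of waiting and $I$ is the cost of inspecting. The two terms of the minimum in (4) correspond to $S$ and $R$. The optimal policy $\delta^*$ selects a minimizing action, with ties resolved in the order $C,S,R$.

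By a *strategy* we mean any rule, possibly randomized, that chooses actions from the history of actions, reports, and inspection outcomes. The standard reduction of a POMDP to its information states, on which (2) is based, says that $V^*(\pi,t)$ is the least expected discounted cost over all strategies (see, e.g., Hernández-Lerma [7, Chapter 4]). Accordingly, $W(\pi,t)$ is the least cost over the set $\Gamma$ of strategies whose first action is $C$. If $J_j(\gamma,t)$ denotes the expected discounted cost of strategy $\gamma$ from system state $j$ and sensor age $t$, then

$$W(\pi,t)=\inf_{\gamma\in\Gamma}\{(1-\pi)J_1(\gamma,t)+\pi J_2(\gamma,t)\}.\tag{5}$$

This reduction is the only result we take from the literature.

## 3 Structural Results

Section 3.1 introduces the cost of never maintaining, which serves as a benchmark. Section 3.2 records the shape of the optimal value function. Section 3.3 determines the optimal actions at $\pi=0$ and $\pi=1$ and deduces the threshold structure.

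### 3.1 The No-Maintenance Benchmark

Define

$$b=\frac{c_d}{1-\beta(p_{22}-p_{12})},\qquad N(\pi)=b\left(\pi+\frac{\beta p_{12}}{1-\beta}\right).$$

Because $N$ is affine, substituting (1) shows that

$$N(\pi)=\pi c_d+\beta\,\mathbb E_{\pi,t}[N(\pi')]\tag{6}$$

for all $(\pi,t)\in\Omega$. Hence $N$ is the cost of always taking action $C$. That strategy belongs to $\Gamma$, so $W(\pi,t)\le N(\pi)$. For completeness, we include the criterion for this benchmark to be optimal.

**Theorem 1** (van Oosterom et al. [13, Theorem 1]). *Always continuing is optimal, that is, $V^*(\pi,t)=N(\pi)$ on $\Omega$, if and only if $b\le c_s+c_r$.*

The main theorem concerns the complementary case

$$b>c_s+c_r,\tag{7}$$

which is condition (4) of [13].

### 3.2 Shape of the Optimal Value Function

The first lemma holds with or without condition (7).

**Lemma 1.** *The functions $W(\pi,t)$ and $V^*(\pi,t)$ are continuous and concave in $\pi$, and nondecreasing in $t$.*

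Both properties are read off from (5). The cost of a fixed strategy is affine in $\pi$, and anything achievable with an older sensor is achievable with a younger one.

### 3.3 Optimal Policy Structure

The second lemma compares waiting and inspecting when the state of the system is known.

**Lemma 2.** *If condition (7) holds, then for all $t\in\mathbb N_0$,*

*(i) $W(1,t)>I(1,t)$;*

*(ii) $W(0,t)<I(0,t)$.*

Each inequality comes from discounting. For (i), measure performance by the saving relative to $N$. Waiting only defers savings, so the largest saving must come from an immediate inspection, and an inspection saves most at $\pi=1$. For (ii), a decision maker who knows that the system is in control can renew the sensor one period later. Her disadvantage from holding an old sensor is therefore at most $\beta(c_s+c_i)$, which is less than the price of renewing it now.

A continuous concave function that is negative at 0 and positive at 1 has exactly one zero. Applying this fact to $W-I$ yields the main theorem.

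**Theorem 2** (van Oosterom et al. [13, Theorem 2]). *Suppose condition (7) holds. Then there are thresholds $\pi^*(t)\in(0,1)$, $t\in\mathbb N_0$, and $t^*\in\mathbb N_0\cup\{\infty\}$ such that*

$$\delta^*(\pi,t)=\begin{cases}C,&\pi\le\pi^*(t),\\ S,&\pi>\pi^*(t),\ t\le t^*,\\ R,&\pi>\pi^*(t),\ t>t^*.\end{cases}$$

*Moreover, $\pi^*(t+1)\le\pi^*(t)$ for all $t>t^*$.*

The cases $t^*=\infty$ and $t^*<\infty$ are forms (a) and (b), respectively, of the theorem as stated in [13].

**Remark 1.** The proof shows that $\pi^*(t)$ is the only belief at which waiting and inspecting are tied. If ties between $S$ and $R$ are resolved in favor of $R$, the theorem holds by the same proof, with a weak inequality in (11) below.

The slope bound from which the original proof departs is now a consequence.

**Corollary 1** (van Oosterom et al. [13, Lemma 1]). *If condition (7) holds, then $V^*(\pi,t)-\pi c_r$ is nondecreasing in $\pi$ for all $t\in\mathbb N_0$.*

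## 4 Conclusions

We have reproved the threshold theorem of van Oosterom et al. [13] for a binary-state system with Blackwell-ordered sensor deterioration and discounted costs, using concavity and two endpoint inequalities. The sign of $p_{22}-p_{12}$ and the labeling of the observations play no role in the argument, which explains why the theorem needs no assumption on either.

The argument does use that the belief is a scalar. With more system states, concavity still gives a convex inspection region when the cost of inspecting is affine in the belief. It would be of interest to know how much more can be learned about that region from inequalities at the extreme beliefs alone.

## Appendix

**Proof of Theorem 1.** By (6), $N$ solves the optimality equations exactly when $N(\pi)\le c_s+\pi c_r+N(0)$ for all $\pi\in[0,1]$. This says that $\pi(b-c_r)\le c_s$ for all $\pi\in[0,1]$, which is equivalent to $b\le c_s+c_r$. ∎

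**Proof of Lemma 1.** All $J_j(\gamma,t)$ lie between $0$ and $(c_d+c_s+c_r+c_i)/(1-\beta)$. By (5), $W(\cdot,t)$ is therefore an infimum of affine functions with uniformly bounded slopes, so it is concave and continuous.

Given $\gamma\in\Gamma$, define a strategy $\gamma'\in\Gamma$ for initial sensor age $t$ that follows $\gamma$ but feeds it altered reports. Until the first sensor replacement, a report $k$ made at sensor age $s$ is changed to $l$ with probability $x_{kl}(s)$, using independent randomization. Later reports and all inspection outcomes are passed on unchanged. Given the past and the current system state $j$, the altered report equals $l$ with probability

$$\sum_{k\in O}q_{jk}(s)x_{kl}(s)=q_{jl}(s+1).$$

Hence system states and actions have the same joint distribution under $\gamma'$ from age $t$ as under $\gamma$ from age $t+1$. Costs depend only on system states and actions, so $J_j(\gamma',t)=J_j(\gamma,t+1)$ for $j=1,2$. By (5), $W(\pi,t)\le W(\pi,t+1)$.

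It follows from (4) that $I$ is affine in $\pi$ and nondecreasing in $t$. Thus $V^*=\min\{W,I\}$ has the stated properties as well. ∎

**Proof of Lemma 2.** (i) Fix $t$, and let

$$M=\max_{\pi\in[0,1]}\{N(\pi)-V^*(\pi,t)\},\qquad m=N(1)-I(1,t).$$

Since $N(\pi)-I(\pi,t)$ is affine with slope $b-c_r>0$, its maximum is $m$. Also, $I(1,t)\le c_s+c_r+W(0,t)\le c_s+c_r+N(0)$, so $m\ge b-c_s-c_r>0$ by (7). Subtracting (3) from (6) and using $V^*(\cdot,t+1)\ge V^*(\cdot,t)$, we get

$$N(\pi)-W(\pi,t)=\beta\,\mathbb E_{\pi,t}[N(\pi')-V^*(\pi',t+1)]\le\beta M\tag{8}$$

for all $\pi$. Because $N-V^*=\max\{N-W,\,N-I\}$, it follows that

$$0<m\le M\le\max\{\beta M,\,m\}.$$

As $\beta<1$, this forces $M=m$. Now (8) gives $N(1)-W(1,t)\le\beta m<m=N(1)-I(1,t)$, which is (i).

(ii) Write $w=W(0,0)$, so that $I(\pi,0)=c_s+\pi c_r+w$. Then $V^*(0,0)=w$ and, by (i), $V^*(1,0)=c_s+c_r+w$. Monotonicity in $t$ and concavity in $\pi$ (Lemma 1) give

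$$V^*(\pi,1)\ge V^*(\pi,0)\ge\pi c_r+w\tag{9}$$

for all $\pi$. Since action $R$ is always available, we also have

$$V^*(\pi,t+1)\le c_s+c_i+\pi c_r+w.\tag{10}$$

By (1), the updated belief from $\pi=0$ has mean $p_{12}$ at every sensor age. Inserting (9) and (10) into (3) therefore yields

$$w\ge\beta(p_{12}c_r+w),\qquad W(0,t)\le\beta(c_s+c_i)+\beta(p_{12}c_r+w).$$

Hence $W(0,t)\le\beta(c_s+c_i)+w<c_s+c_i+w$. Since also $W(0,t)<c_s+W(0,t)$, we conclude from (4) that $W(0,t)<I(0,t)$. ∎

**Proof of Theorem 2.** Let $D_t(\pi)=W(\pi,t)-I(\pi,t)$. By Lemmas 1 and 2 and because $I$ is affine in $\pi$, the function $D_t$ is continuous and concave, with $D_t(0)<0<D_t(1)$. Let $\pi^*(t)\in(0,1)$ be its smallest zero. Then $D_t<0$ on $[0,\pi^*(t))$. On $(\pi^*(t),1]$, the function lies on or above the chord joining $(\pi^*(t),0)$ to $(1,D_t(1))$, so $D_t>0$ there. Thus $\delta^*(\pi,t)=C$ exactly when $\pi\le\pi^*(t)$.

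By (4), $R$ is preferred to $S$ exactly when

$$W(0,t)>c_i+W(0,0).\tag{11}$$

This inequality does not involve $\pi$ and fails at $t=0$. By Lemma 1, once it holds, it holds at all higher ages. It therefore holds exactly for $t>t^*$, for some $t^*\in\mathbb N_0\cup\{\infty\}$.

Finally, for $t>t^*$ we have $I(\cdot,t+1)=I(\cdot,t)$, so Lemma 1 gives $D_{t+1}(\pi^*(t))\ge D_t(\pi^*(t))=0$. Hence $\pi^*(t+1)\le\pi^*(t)$. ∎

**Proof of Corollary 1.** The function $V^*(\pi,t)-\pi c_r$ is concave in $\pi$ by Lemma 1. It is at most $I(\pi,t)-\pi c_r=I(0,t)$, with equality at $\pi=1$ by Lemma 2(i). A concave function on $[0,1]$ that attains its maximum at 1 is nondecreasing. ∎
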